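# Log-Concave Integration in Almost Linearly Many Proximal Evaluations via Moreau-Yosida Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau-Yosida envelopes provide smooth importance densities for non-smooth log-concave targets. Stronger smoothing makes sampling easier and the weights more variable. We show that these effects cancel along a path of envelopes, and determine the number of proximal evaluations needed to compute a normalizing constant. For any log-concave density on $\mathbb R^d$ with covariance between $\kappa^{-1}I$ and $I$, relative error $\varepsilon$ is attained with $(d\sqrt\kappa/\varepsilon^2)^{1+o(1)}$ exact proximal evaluations of its potential. No smoothness, strong convexity or warm start is needed. In particular, the volume of a near-isotropic convex body can be approximated with $d^{1+o(1)}$ Euclidean projections. For fixed $\kappa\ge4$ and $\varepsilon\ge\exp(-d^{1/5})$, the exponents are optimal, while methods using subgradients and separating hyperplanes need $d^2/\varepsilon^2$ evaluations up to logarithmic factors. The bounds are asymptotic and count oracle calls.

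## 1 Introduction

Let $\psi:\mathbb R^d\to(-\infty,\infty]$ be closed and convex, and put
$$\mathcal Z=\int e^{-\psi(x)}dx\in(0,\infty),\qquad \pi(x)=e^{-\psi(x)}/\mathcal Z .$$
In Bayesian statistics, $\mathcal Z$ is a marginal likelihood. When $\psi$ is zero on a convex body and infinite elsewhere, it is a volume.

Proximal Markov chain Monte Carlo (MCMC) treats a non-smooth $\psi$ through its Moreau-Yosida envelope $\psi^\lambda$ (Pereyra, 2016). Shukla, Vats and Chi (2025) proposed sampling from $e^{-\psi^\lambda}$ and correcting by importance weights. They observed substantial gains, described the tradeoff in choosing $\lambda$, and suggested using several values of $\lambda$. Their work raises a basic question: how much can be gained by simulating envelopes in place of the target?

We answer this question for normalizing constants. Consider a near-isotropic target and a scale $\sigma=\sqrt\lambda\le1$. The change in the log normalizing constant between scales $\sigma$ and $\sigma/2$ can be estimated with variance about $d\sigma$ per draw. A draw at that scale costs about $1/\sigma$ proximal evaluations. Every scale therefore costs about $d/\varepsilon^2$, and there are logarithmically many scales.

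Two obstacles must be overcome. The sampler must reach the accelerated cost $1/\sigma$ without paying any power of $d$. Also, without strong convexity, we have no adequate bound on the mixing time of the envelope densities. For the second, we show that one draw from $\pi$ expresses $\log\mathcal Z$, up to a tiny error, through boundedly many strongly log-concave integrals.

For comparison, Cousins and Vempala (2018) compute the volume of a well-rounded body with $\tilde O(d^3/\varepsilon^2)$ membership queries. For smooth, well-conditioned potentials, Ge, Lee and Lu (2020) use $\tilde O(d^{4/3}/\varepsilon^2)$ gradients and prove an almost linear lower bound. We know of no published subquadratic bound covering the targets considered here. Among smooth samplers, Chen et al. (2026a) attain the accelerated rate with a factor $d^{1/4}$. OpenAI (2026) and Guo et al. (2026) attain subpolynomial dimension dependence without acceleration.

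Our estimator is a form of path sampling (Gelman and Meng, 1998). Habring et al. (2025) anneal through envelopes for sampling, and Xin and Zhang (2026) use the expected Hessian trace as a complexity parameter. Our variance bound is related to concentration of intrinsic volumes (Lotz et al., 2020). Other ingredients are credited where they appear.

Section 2 states the main results. Section 3 develops the estimator under strong convexity, and Section 4 removes that assumption. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Proximal evaluations and normalizing constants

### 2.1 Envelopes and main results

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\|\cdot\|=\|\cdot\|_2$. The letters $\xi,\xi'$ denote fresh standard Gaussian vectors. Recall that
$$\psi^\lambda(x)=\min_y\Big\{\psi(y)+\frac{|y-x|^2}{2\lambda}\Big\},$$
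with minimizer $\operatorname{prox}^\lambda_\psi(x)$. The envelope is jointly convex in $(x,\lambda)$. Its gradient $\{x-\operatorname{prox}^\lambda_\psi(x)\}/\lambda$ is $\lambda^{-1}$-Lipschitz, and $\partial_\lambda\psi^\lambda=-|\nabla\psi^\lambda|^2/2$.

**Definition 1.** A *proximal evaluation* at $(x,\lambda)$ returns $\operatorname{prox}^\lambda_\psi(x)$ and $\psi^\lambda(x)$. For $\lambda=\infty$, it returns a minimizer of $\psi$ and $\min\psi$.

**Assumption 1.** For a known $\kappa\ge1$, we have $\kappa^{-1}I\preceq\operatorname{Cov}(\pi)\preceq I$.

**Theorem 1.** *For every $\eta>0$ there are a constant $C_\eta$ and a randomized algorithm with the following property. Under Assumption 1, for $0<\varepsilon\le1/2$, it makes at most*
$$C_\eta\,(d\sqrt\kappa/\varepsilon^2)^{1+\eta}$$
*proximal evaluations and estimates $\log\mathcal Z$ within $\varepsilon$ with probability at least $3/4$.*

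A *first-order evaluation* returns $\psi(x)$ with some subgradient, or some separating hyperplane if $\psi(x)=\infty$.

**Theorem 2.** *Let $d$ be large and $\exp(-d^{1/5})\le\varepsilon\le1/2$. Suppose an algorithm estimates $\log\mathcal Z$ within $\varepsilon$, with probability $3/4$, for every convex body satisfying Assumption 1 with $\kappa=4$. For a universal $c>0$, its worst-case number of evaluations is at least*

*(a) $c\,d\,\varepsilon^{-2}\log^{-4}(d/\varepsilon)$, if they are proximal;*

*(b) $c\,d^2\varepsilon^{-2}\log^{-8}(d/\varepsilon)$, if they are first-order.*

*Proof.* See Appendices E and F. ∎

### 2.2 Conventions and standard inequalities

Throughout, $D\to\infty$. The dimension, the problem parameters and their reciprocals are bounded by fixed powers of $D$. We write $a\lesssim b$ for $a\le D^{o(1)}b$. A quantity is *moderate* if it is $\lesssim1$, and *negligible* if it is $O(D^{-A})$ for every $A$. All bounds are uniform over targets.

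We use the following results; see Bakry, Gentil and Ledoux (2014) for the first three. Let $X\sim\nu\propto e^{-V}$, with $V$ smooth and strongly convex, and set $\mathcal L=-\Delta+\nabla V\cdot\nabla$.

- **(F1)** Brascamp-Lieb: $\operatorname{Var}f\le\mathbb E\Gamma(f)$, where $\Gamma(f)=\nabla f^{\sf T}(\nabla^2V)^{-1}\nabla f$.
- **(F2)** Under any Poincaré inequality $\operatorname{Var}f\le\mathbb E\Gamma(f)$ with $\Gamma$ a quadratic form in $\nabla f$, the bound $\Gamma(f)\le1$ implies $\mathbb Ee^{f-\mathbb Ef}\le3$.
- **(F3)** Bochner: $\|\mathcal L\phi\|^2=\mathbb E|\nabla^2\phi|^2+\mathbb E\,\nabla\phi^{\sf T}\nabla^2V\nabla\phi$. The functions $\mathcal L\phi$, $\phi\in C_c^\infty$, are dense in the centered subspace $L^2_0(\nu)$.
- **(F4)** Every log-concave law has Poincaré constant at most $C\log(2d)\,|\operatorname{Cov}|_{\rm op}$ (Klartag, 2023).
- **(F5)** $\mathbb E_\pi\psi\le\min\psi+d$ (Bobkov and Madiman, 2011).

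## 3 Moreau-Yosida path sampling

### 3.1 A path of averaged envelopes

In this section, Assumption 1 is replaced by the following.

**Assumption 2.** The function $\psi$ is 1-strongly convex. It has known *width* $w\le1$, meaning that $\Pr\{\psi(x_0+w\xi)\le\min\psi+d\}\ge3/4$ for some $x_0$.

We average each envelope over Gaussian noise at its own scale:
$$V_\sigma(x)=\mathbb E\psi^{\sigma^2}(x+\sigma\xi),\qquad B(\sigma)=\log\int e^{-V_\sigma},\qquad \pi_\sigma=e^{-V_\sigma-B(\sigma)}.$$
For $X\sim\pi_\sigma$, define
$$S=\frac{\sigma^2}2\big|\nabla\psi^{\sigma^2}(X+\sigma\xi)-\nabla\psi^{\sigma^2}(X+\sigma\xi')\big|^2 .$$
Its mean and variance are governed by the nondecreasing function
$$m(\sigma)=d\min\big\{1,\;40(\sigma/w)\log^{1/2}(e+w/\sigma)\big\}.$$

**Proposition 1.** *Under Assumption 2, the following hold with $m=m(\sigma)$.*

*(a) $B(0+)=\log\mathcal Z$, $\;\sigma B'(\sigma)=\mathbb ES\le m$, and $\operatorname{Var}S\le12m$.*

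*(b) $B(\sigma')\le B(\sigma)+B'(\sigma)(\sigma'-\sigma)+m(\sigma'/\sigma-1)^2$ for all $\sigma'>0$.*

*(c) Under $\pi_\sigma$, the score $\sigma\partial_\sigma\log\pi_\sigma$ has $L^2$ norm at most $5\sqrt m$, and $L^p$ norm at most $Cp^2\sqrt{m+1}$ for $p\ge2$.*

*Proof.* See Appendix A. ∎

### 3.2 Sampling an averaged envelope

After rescaling by $\sigma$, the density $\pi_\sigma$ has the form below with $\mu=\sigma^2/(1+\sigma^2)$.

**Theorem 3.** *Let $U$ be $\mu$-strongly convex with 1-Lipschitz gradient. Put $V=\mathbb EU(\cdot+\xi)$ and $X\sim\nu\propto e^{-V}$. There are $h=D^{-o(1)}\le1$ and a Markov kernel $P$, implemented with $\lesssim\mu^{-1/2}$ evaluations of $\nabla U$, such that*
$$\sup_{|f|\le1}\mathbb E\big|Pf(X+h\xi)-\mathbb Ef(X+h\xi/2)\big|$$
*is negligible.*

*Proof.* See Appendix B. ∎

The sampler follows Hamiltonian dynamics and absorbs the error in estimating $\nabla V$ into Gaussian variables. We take the Gaussian-preserving centering flow and its recursive use from OpenAI (2026); see also Chen et al. (2026b). The new point is that the absorbing Gaussian can be part of the momentum. It is disturbed only in proportion to the curvature of $V$, so acceleration survives.

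### 3.3 Estimator and tuning

Start at $\sigma_0=(10d/\varepsilon)^{1/2}$, where $\pi_{\sigma_0}$ is nearly Gaussian. Halve the scale until it is below $w\varepsilon/(d\log D)$. Divide each interval $[s,2s]$ into
$$n_s=\lceil\{m(2s)+1\}\varepsilon^{-2}\log^5D\rceil$$
equal cells. Run Theorem 3 once at each point of the resulting grid $\sigma_0>\sigma_1>\cdots$, and compute one copy $S_i$ of $S$. With $A$ a large constant, the estimator of $\log\mathcal Z$ is
$$-\min\psi+\frac d2\log\frac{2\pi\sigma_0^2}{e}-\sum_{i\ge1}\frac{\sigma_{i-1}-\sigma_i}{\sigma_i}\min(S_i,D^A).\tag{1}$$

**Theorem 4.** *Let Assumption 2 hold.*

*(a) Estimator (1) uses $\lesssim d/(w\varepsilon^2)$ proximal evaluations and has error at most $\varepsilon$ with probability $1-o(1)$.*

*(b) For $0<M<d$, one can draw from a law within $C\sqrt M$ of $\pi$, in both $W_1$ and total variation, using $\lesssim d\sqrt{M+1}/(wM)$ proximal evaluations.*

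*Proof.* See Appendix C. ∎

## 4 General log-concave targets

Let $X\sim\pi$ and $Z\sim N(0,I)$ be independent, and define
$$\varphi(\rho)=\log\int\exp\Big\{-\psi(x)+\rho Z\cdot(x-X)-\frac{\rho^2}2|x-X|^2\Big\}dx .$$
Then $\varphi(0)=\log\mathcal Z$, and the integrand is strongly log-concave for $\rho>0$. With a fixed center in place of $X+Z/\rho$, high derivatives of such a function can involve high powers of $d$. The random center makes those powers cancel.

**Theorem 5.** *Suppose $\operatorname{Cov}(\pi)\preceq I$. Fix $\eta>0$ and an integer $k\ge1$, and let $\rho_0=D^{-\eta}/k$. Then*
$$\mathbb E\Big|\log\mathcal Z-\sum_{j=1}^k(-1)^{j-1}\binom kj\varphi(j\rho_0)\Big|\lesssim dD^{-k\eta}.$$

Theorem 4 applies to these integrals because of the next result.

**Proposition 2.** *Let Assumption 1 hold, $\tau\ge1$, and $|y-\mathbb EX|^2\le\tau d\log D$. Put $\psi_{y,\tau}=\psi+|\cdot-y|^2/(2\tau)$. Then $\psi_{y,\tau}(\sqrt\tau\,\cdot)$ satisfies Assumption 2 with $w=c(\kappa\tau)^{-1/2}\log^{-5}D$.*

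*Proof.* Both results are proved in Appendix D. ∎

By completing the square, a proximal evaluation of $\psi_{y,\tau}$ requires one of $\psi$. The single draw $X$ comes from a bounded number of applications of Theorem 4(b), as shown in Appendix E.

## 5 Discussion

For near-isotropic log-concave integration, envelopes attain the optimal dimension exponent among proximal methods. They also save almost a factor $d$, in the worst case, over every first-order method.

The $o(1)$ terms decay slowly, and we make no claim about practical running time. The algorithm needs exact proximal evaluations of the entire potential. We have not shown that the factor $\sqrt\kappa$ is necessary, nor addressed the cost of bringing a target into near-isotropic position. Proposition 1 does not depend on the sampler, so estimator (1) may also be useful with simpler chains.

## A Proof of Proposition 1

Assume $\min\psi=0$. Measure space in units of $\sigma$, writing $U=\psi^{\sigma^2}(\sigma\,\cdot)$ and $V=\mathbb EU(\cdot+\xi)$. Let $g=\nabla U(X+\xi)$, $g'=\nabla U(X+\xi')$ and $H=\nabla^2U(X+\xi)$, so that $0\preceq H\preceq I$. We first show
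$$\mathbb E|\nabla V|^2=\mathbb E\Delta V=\mathbb E\,\xi\cdot g\le m.\tag{2}$$
The equalities follow by integration by parts, and the bound $d$ is immediate.

For the other bound, take $\sigma<w$ and return briefly to the original units. The symmetric convex set $L=\{z:\psi(x_0\pm wz)\le d\}$ has Gaussian measure at least $1/2$. It therefore contains the ball of radius $1/2$, and Gaussian isoperimetry gives $\Pr\{\xi\notin(1+u)L\}\le e^{-u^2/8}$.

Choose $u^2=32\log(w/\sigma)$ and $w'=w/(1+u)$. Outside an event of probability $(\sigma/w)^4$, we have $\psi^{\sigma^2}(x_0+w'\xi)\le d$. It is always at most $d+w^2|\xi|^2/(2\sigma^2)$. By Cauchy-Schwarz, its mean is at most $2d$. Convexity at $Y=X+\sigma\xi$ now gives
$$2d\ge\mathbb E\,\nabla\psi^{\sigma^2}(Y)\cdot(x_0+w'\xi-Y)=\frac{w'-\sigma}\sigma\,\mathbb E\,\xi\cdot g-d,$$
since $\mathbb E\,\nabla V_\sigma(X)\cdot(X-x_0)=d$. Thus $\mathbb E\,\xi\cdot g\le6d\sigma/w'$ if $\sigma\le w'/2$, and this is trivial otherwise. This proves (2).

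*(a)* In rescaled units, let $\bar S=\mathbb E(S\mid X)=\mathbb E(|g|^2\mid X)-|\nabla V|^2$. Differentiation gives
$$-\sigma\partial_\sigma V_\sigma=\mathbb E(|g|^2-\xi\cdot g\mid X)=\mathcal LV+\bar S.\tag{3}$$
Hence $\sigma B'=\mathbb ES$. The Gaussian Poincaré inequality gives $\bar S\le\mathbb E(|H|^2\mid X)\le\Delta V$ and $\operatorname{Var}(S\mid X)\le4\bar S$.

Also, $\nabla\bar S=2\mathbb E\{H(g-g')\mid X\}$ and $\nabla^2V=\mathbb E(H\mid X)$. Cauchy-Schwarz yields
$$\Gamma(\bar S)\le4\mathbb E\{(g-g')^{\sf T}H(g-g')\mid X\}\le8\bar S.\tag{4}$$
By (F1) and (2), $\operatorname{Var}S\le12m$.

Finally, $\psi^{\sigma^2}(x)\le V_\sigma(x)\le\mathbb E\min\{\psi(x+\sigma\xi),\psi(x)+|\xi|^2/2\}$. So $V_\sigma\to\psi$ off the boundary of the domain. Domination by $e^{-\psi^1}$ gives $B(0+)=\log\mathcal Z$, and $\pi_\sigma\to\pi$ in total variation and $W_1$.

*(b)* By Prékopa's theorem, $\ell(\lambda,\sigma)=\log\int\exp\{-\mathbb E\psi^\lambda(x+\sigma\xi)\}dx$ is concave. At $(\sigma^2,\sigma)$ we have $\partial_\lambda\ell=\mathbb E|g|^2/(2\sigma^2)\le m/\sigma^2$. Evaluate the tangent plane there at $(\sigma'^2,\sigma')$.

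*(c)* By (3), the score is $\mathcal LV+\bar S-\mathbb ES$. We have $\|\mathcal LV\|^2\le2m$ by (F3), and $\operatorname{Var}\bar S\le8m$. This gives the $L^2$ bound.

Next, $\Gamma(|\nabla V|)\le1$, and $\Gamma(\bar S^{1/2})\le2$ by (4). By (F2), both functions have exponential tails at unit scale about means that are at most $\sqrt m$. This gives the $L^p$ bound for $\bar S-\mathbb ES$.

For $|t|\le1/2$, change variables by $x\mapsto x+t\nabla V(x)$. Using $\log\det(I+t\nabla^2V)\ge(t-t^2)\Delta V$ and $\nabla^2V\preceq I$, we obtain
$$\mathbb E\exp\{-(t-t^2)\mathcal LV-\tfrac32t^2|\nabla V|^2\}\le1 .$$
Take $t=\pm\{2(\sqrt m+u)\}^{-1}$ with $u\ge1$. Then $|\mathcal LV|\le Cu(\sqrt m+u)$ with probability at least $1-Ce^{-u}$. Integrating this tail finishes the proof. ∎

## B Proof of Theorem 3

Let $G=\nabla U$ and $G_r=\mathbb EG(\cdot+r\xi)$, so $\nabla V=G_1$. Bessel's inequality for the Hermite expansion of $\nabla(e\cdot G)$ gives, for unit $e$ and $j\ge1$,
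$$|\nabla^j(e\cdot G_r)|\le\sqrt{(j-1)!}\;r^{1-j}.\tag{5}$$

### B.1 Stationary flows

**Lemma 1.** *Let $e^{-W}$ be a density on $\mathbb R^n$ and $J$ an antisymmetric matrix field. Suppose $|\nabla^j(\nabla^2We)|$ and $|\nabla^j(Je)|$ are at most $C_j$ for all unit $e$ and $j\ge0$. With $\partial_j^*=\partial_jW-\partial_j$, the flow $\dot z_i=\sum_j\partial_j^*J_{ij}$ preserves $e^{-W}$. If $|\nabla^jf|\le C_j$ for $j\ge1$, then at stationarity $\|\partial_t^kf(z_t)\|\le C_k'$ for $k\ge1$, independently of $n$.*

*Proof.* The drift has linear growth. Its product with $e^{-W}$ is divergence-free by antisymmetry, which proves invariance. The generator is $\mathcal Af=\nabla^*(J^{\sf T}\nabla f)$, where $\nabla^*u=\sum_j\partial_j^*u_j$.

Integration by parts gives $\|\nabla^*u\|^2\le\|\nabla u\|^2+C_0\|u\|^2$. Commuting derivatives past $\nabla^*$ or $J^{\sf T}$ produces terms in which a derivative of $\nabla^2W$ or $J$ is contracted in only one index. The hypotheses bound each such contraction. Therefore
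$$\sum_{j=0}^k\|\nabla^j\mathcal Af\|\le C_k''\sum_{j=1}^{k+2}\|\nabla^jf\|.$$
Iterate, and use $\partial_t^kf(z_t)=\mathcal A^kf(z_t)$. ∎

*Interpolation.* Call an $L^2$-valued curve on a bounded interval *regular* if its $k$th derivative has norm at most $C_k\sqrt d$ for every $k\ge1$. Rescale the interval to $[0,1]$. Interpolate at $k$ equally spaced interior nodes in cells of length about $D^{-1/\sqrt k}$, with $k\to\infty$ sufficiently slowly. The curve and its first derivative are recovered with negligible error. The number of nodes, their reciprocals, and the basis functions and their derivatives are all moderate.

*Picard iteration.* If the integrand of an integral equation is regular along the solution, interpolation turns the equation into a finite system with negligible residual. Our systems will be contractions with factor $\lesssim D^{-\alpha}$ for a fixed $\alpha>0$. A bounded number of iterations then reaches any fixed error $D^{-A}$. The result is 2-Lipschitz in the inhomogeneous term.

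### B.2 Absorbing the gradient noise

A *formula* is a finite expression $b=x+\sum_ic_iG_{r_i}(b_i)$, where $x$ is a known vector and the $b_i$ are formulas. Its size is its total number of terms, and $n(b)=\sum_i|c_i|r_i$. It is *$\alpha$-tame* if every term $G_r(a)$, at every depth, satisfies $n(a)\lesssim D^{-\alpha}r$.

For a unit vector $e$, let $\operatorname{sd}(a,r)$ be the standard deviation of $e\cdot G(a+r\xi)$. This is 1-Lipschitz in $a$. Put $\operatorname{sd}(b)=\sum_i|c_i|\operatorname{sd}(b_i,r_i)$.

**Lemma 2.** *Fix $\alpha,\beta>0$ and $\gamma$. Let $b$ be $\alpha$-tame, of moderate size, with $n(b)\lesssim D^{-\beta}s$. Given $Z\sim N(0,I)$, a randomized procedure with moderately many evaluations of $G$ returns $Y$ such that, for some $Z'\sim N(0,I)$ and all unit $e$,*
$$\|Y-b-sZ'\|\lesssim s\sqrt d\,D^{-\gamma},\qquad s\|e\cdot(Z'-Z)\|\lesssim\operatorname{sd}(b)+s\sqrt d\,D^{-\gamma}.\tag{6}$$

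*Proof.* Call this statement $\mathsf P(\alpha,\beta,\gamma)$. Replacing every $G_r$ by $G$ changes $b$ by at most $2n(b)\sqrt d$, by induction on depth. So it holds for $\gamma\le\beta$, with $Z'=Z$. We show that, for $\eta>0$ and $\beta\ge\alpha+\eta$,
$$\mathsf P(\alpha,\alpha,\gamma-\beta)\ \text{ and }\ \mathsf P(\alpha,\beta+\eta,\gamma)\quad\Longrightarrow\quad\mathsf P(\alpha,\beta,\gamma).\tag{7}$$
By downward induction on $\beta$, $\mathsf P(\alpha,\alpha,\gamma-\alpha)$ then implies $\mathsf P(\alpha+\eta,\alpha+\eta,\gamma)$. Using this $k$ times with $\eta=\alpha_0/k$ proves $\mathsf P(2\alpha_0,2\alpha_0,k\alpha_0)$ for all $\alpha_0$ and $k$, which suffices.

To prove (7), split $sZ=s_1\sum_{j\le N}Z_j$ into independent standard Gaussians, with $s_1=s/\sqrt N$ and $N$ moderate. Each step below uses one new $Z_j$, and conditions on the preceding steps.

*The flow.* Consider a term $cG_r(a)$. We may take $c>0$, reversing the sign of $Z_j$ otherwise. Put $\rho=r/\sqrt2$ and
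$$F_u(\omega)=\{G_{\rho\sqrt{2-u^2}}(a+u\rho\omega)-G_r(a)\}/\rho,\qquad0\le u\le\sqrt2 .$$
Mehler's formula gives the Hermite expansion $F_u=\sum_{l\ge1}u^lF^{(l)}$. Taking $u=\sqrt2$ shows that $\|F^{(l)}\|\le2^{-l/2}\sqrt{2d}$.

The symmetric matrix $\Sigma=\int_0^1\nabla F_u\,du/u=\sum_l\nabla F^{(l)}/l$ has Gaussian divergence $\nabla^*\Sigma=F_1$. By (5), Lemma 1 applies with off-diagonal blocks $\pm\Sigma$. Thus
$$\dot\zeta=F_1(\omega),\qquad\dot\omega=-\Sigma(\omega)\zeta\tag{8}$$
preserves $N(0,I_{2d})$.

Apply $\mathsf P(\alpha,\alpha,\gamma-\beta)$ to $a$, with noise scale $\rho$ and fresh randomness. We obtain a known vector $\tilde p$ and a standard Gaussian $\omega_0$ with
$$\|\tilde p-a-\rho\omega_0\|\lesssim\rho\sqrt d\,D^{\beta-\gamma}.\tag{9}$$
Start (8) at $(Z_j,\omega_0)$, and put $p_t=a+\rho\omega_t$ and $T=c\rho/s_1\lesssim D^{-\beta}$. Then $Z_j'=\zeta_T$ is standard Gaussian, and
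$$cG_r(a)+s_1Z_j'=s_1Z_j+\frac cT\int_0^TG_\rho(p_t)\,dt.\tag{10}$$

*Discretization.* The curve $F_1(\omega_t)$ is regular by Lemma 1. Interpolate it over the longer interval $[0,D^\eta T]$. The time average in (10) covers only a fraction $D^{-\eta}$ of this interval. Up to $\rho$ times a negligible error, it therefore equals
$$G_\rho(p_0)+\sum_iq_iG_\rho(p_{t_i}),\qquad\sum_i|q_i|\lesssim D^{-\eta}.$$

To express the $p_{t_i}$ by formulas, note that
$$\Sigma(\omega)\zeta=\int_0^1\partial_\vartheta\big|_{\vartheta=0}\;u^{-1}F_u(\omega\cos\vartheta+\zeta\sin\vartheta)\,du .$$
The $l$th Hermite term is $u^{l-1}$ times a trigonometric polynomial of degree $l$ in $\vartheta$. Bernstein's inequality and the decay of $\|F^{(l)}\|$ bound all mixed derivatives in $(u,\vartheta)$ by constants times $\sqrt d$. Interpolating in both variables replaces $\Sigma(\omega)\zeta$ by a moderate linear combination of values of $F_u$, $u\le1$. The error is negligible at stationarity, and the new drift has a moderate Lipschitz constant.

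Since $D^\eta T\lesssim D^{-\alpha}$, Picard iteration from $(\tilde p,Z_j)$ gives formulas $\hat p_i$ of moderate size, whose errors also obey the bound in (9). Their new terms have radii in $[\rho,r]$. Each $\hat p_i$, and each new argument within it, has $n(\cdot)\lesssim n(a)+D^\eta Tr$. Thus $G_\rho(\hat p_i)$ is $\alpha$-tame. We have shown that
$$cG_r(a)+s_1Z_j'=s_1Z_j+cG_\rho(\tilde p)+c\sum_iq_iG_\rho(\hat p_i),\tag{11}$$
up to an error of norm $\lesssim c\rho\sqrt dD^{\beta-\gamma}\lesssim s\sqrt dD^{-\gamma}$.

*Iteration.* Repeat (11) on the single term $cG_\rho(\tilde p)$. After $O(\log D)$ steps its radius is below $rD^{-\gamma}$, and we replace it by an evaluation of $G$. Do this for every top-level term of $b$. The remaining sums in (11) form an $\alpha$-tame formula $b'$ of moderate size, with $n(b')\lesssim D^{-\beta-\eta}s$. Apply $\mathsf P(\alpha,\beta+\eta,\gamma)$ to $b'$ and $Z_N$.

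Every $Z_j'$ is standard Gaussian given the preceding steps, so $Z'=N^{-1/2}\sum Z_j'$ is standard Gaussian. Summing (11) proves the first bound in (6).

For the second, $p_t\sim N(a,\rho^2I)$, so
$$\operatorname{Var}\{e\cdot G_\rho(p_t)\}+\mathbb E\operatorname{sd}(p_t,\rho)^2=\operatorname{sd}(a,r)^2 .$$
By (10), $s_1\|e\cdot(Z_j'-Z_j)\|\le c\operatorname{sd}(a,r)$. Also, $\|\operatorname{sd}(\tilde p,\rho)\|$ and $\|\operatorname{sd}(\hat p_i,\rho)\|$ exceed $\operatorname{sd}(a,r)$ by at most the errors in (9). Hence $\|\operatorname{sd}(b')\|\lesssim\operatorname{sd}(b)+s\sqrt dD^{-\gamma}$. Summing over $j$ completes the proof. ∎

### B.3 The chain

Fix $\eta>0$ and a large $A$, and put $h=D^{-\eta}$. The state $(y,p)$ has stationary law $\{\nu*N(0,h^2I)\}\otimes N(0,2I)$. An ideal step is as follows.

1. Draw $x_0$ from the density proportional to $\exp\{-V(x)-|x-y|^2/(2h^2)\}$.
2. Set $v_0=p/2+\xi/\sqrt2$ and $z=p-v_0$.
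3. Solve $\dot x=hv$, $\dot v=-h\nabla V(x)$ on $[0,1]$.
4. Return $y'=x_1+h\xi'$ and $p'=v_1+z'$, with $z'$ specified below.

At stationarity, $x_0,v_0,z$ are independent, and the last two are standard Gaussian.

We first approximate steps 1 and 3 by formulas. The flow $\dot x=hv$, $\dot u=-v$, $\dot v=u-h\nabla V(x)$ satisfies Lemma 1 with constant $J$. It conserves $y=x+hu$, so it preserves the conditional law in step 1. It solves
$$x_t=y+(x_0-y)\cos t+hv_0\sin t-h^2\int_0^t\sin(t-t')G_1(x_{t'})\,dt' .$$
At $t=\pi/2$, its Picard formula has Lipschitz constant $\lesssim h^2$ in $x_0$. Compose boundedly many such formulas, with fresh velocities, starting from $y$. Compare with the exact flows started from an exact conditional draw. This gives a formula within $D^{-A}$, in $L^2$ at stationarity, of an exact draw for step 1.

Lemma 1 and Picard iteration likewise give formulas $\hat x_t,\hat v$ for $x_t,v_1$ in step 3, with error $O(D^{-A})$. They are $\eta$-tame and of moderate size, with $n(\hat x_t)\lesssim h^2$ and
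$$\hat v=v_0+\sum_jc_jG_1(\hat x_{t_j}),\qquad\sum_j|c_j|\lesssim h .$$

Split $z=sZ+s_0\tilde Z$ into independent Gaussians, where $s_0=h\sqrt\mu$ and $s^2+s_0^2=1$. The algorithm applies Lemma 2 to $\hat v$ with input $Z$, and adds fresh noise $s_0\xi$. In the ideal step, define $z'=sZ'+s_0\xi$. There we reset $Z'=Z$ on the rare event that some $|\hat x_{t_j}-x_{t_j}|>\sqrt\mu$.

Let $\mathcal F$ be generated by $y$, $v_0$ and the variables used in step 1. The Gaussian Poincaré inequality gives $\operatorname{sd}(x,1)^2\le e^{\sf T}\nabla^2V(x)e$, and $\nabla^2V\succeq\mu I$. So, at stationarity and given $\mathcal F$, both $z$ and $z'$ are standard Gaussian, and by (6),
$$\mathbb E[\{e\cdot(z'-z)\}^2\mid\mathcal F]\lesssim h^2\sum_je^{\sf T}\nabla^2V(x_{t_j})e\quad\text{for all }e.\tag{12}$$
In particular, the ideal step is exactly invariant.

To produce $x_t+h\xi'$ or $x_t+h\xi'/2$, apply Lemma 2 to $\hat x_t$ with $s=h/4$, and add fresh noise. Both outputs now end with independent Gaussian noise of inverse-polynomial scale, which converts $L^2$ error into total variation error. Increasing $A$ and $\gamma$, the implemented and ideal steps can be coupled at stationarity to disagree with probability below any fixed power of $1/D$.

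### B.4 Mixing

This argument uses Bochner's identity as in the hypocoercivity method of Cao, Lu and Wang (2023).

Let $N=\lceil4/(h\sqrt\mu)\rceil$. From a position $X$, draw $y=X+h\xi$ and a fresh $p$, and run $N$ ideal steps. Let $X'$ be the position $x_t$ in a uniformly chosen step. Here $t$ is $0$, $1$, or uniform on $[0,1]$, each with probability $1/3$. This defines a $\nu$-invariant kernel $Q$.

Take $X\sim\nu$ and $f=\mathcal L\phi$ with $\phi\in C_c^\infty$. We follow $\Phi=p\cdot\nabla\phi(x)$ through all $N$ steps, with $p=v+z$ during the flow. It changes in three ways, each bounded using (F3).

- *Flow.* We have $\dot\Phi=h(-f+R)$, where $R=(v+z)^{\sf T}\nabla^2\phi\,v-\Delta\phi$. Here $\mathbb E(R\mid x)=0$ and $\|R\|^2\le3\|f\|^2$.
- *Resampling $x$ given $y$.* The momentum is independent of the old and new positions, so the increment is centered given the new position. The conditional law has Poincaré constant at most $h^2$, so the increment has norm at most $2h\|f\|$.
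- *Replacing $z$ by $z'$.* The increment is centered given $\mathcal F$. Apply (12) with $e=\nabla\phi(x_1)$. Since $\|\nabla\phi(x_1)-\nabla\phi(x_{t_j})\|\le h\|\nabla^2\phi\|$ and $\nabla^2V\preceq I$, its norm is $\lesssim h\|f\|$.

Multiply each increment by $f(X)=f(x)+\{f(X)-f(x)\}$, where $x$ is the current position, and sum expectations. Initially $\mathbb Ef(X)\Phi=0$, so
$$\big|\mathbb Ef(X)\Phi_{\rm end}+Nh\|f\|^2\big|\lesssim Nh\,\|f\|\,\|f(X')-f(X)\| .$$
By (F3), $\|\Phi_{\rm end}\|\le\sqrt{2/\mu}\,\|f\|\le Nh\|f\|/2$. Therefore $\|f\|\lesssim\|f(X')-f(X)\|$, and this extends to $L_0^2(\nu)$ by density. Consequently,
$$\|(f+Qf)/2\|^2\le\|f\|^2-\tfrac14\|f(X')-f(X)\|^2\le(1-D^{-o(1)})\|f\|^2 .$$

For a moderate $n$, applying $Q$ a number of times distributed as $1+\operatorname{Binomial}(n,1/2)$ thus has negligible norm on $L_0^2(\nu)$. Only the noisy positions $y$ need to be stored, and the last is output with noise $h/2$. The cost is $\lesssim D^\eta\mu^{-1/2}$, and the coupling errors sum to an arbitrarily small fixed power of $D$. Letting $\eta\to0$ and $A\to\infty$ slowly proves the theorem. ∎

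## C Proof of Theorem 4

Translate so that $\psi(0)=\min\psi=0$. Then $|x|^2/\{2(1+\lambda)\}\le\psi^\lambda(x)\le|x|^2/(2\lambda)$, which gives
$$0\le B(\sigma_0)-\tfrac d2\log(2\pi\sigma_0^2/e)\le d/\sigma_0^2=\varepsilon/10 .$$
It also shows that the $N(0,\sigma_0^2I)$ density is at most $2\pi_{\sigma_0}$. We initialize with this Gaussian. One run of Theorem 3 at scale $\sigma$ costs
$$\lesssim1+1/\sigma\lesssim d/\{w\,m(\sigma)\}.\tag{13}$$

Consider any grid of polynomial length with
$$\log(\sigma_{i-1}/\sigma_i)\le\{m(\sigma_{i-1})+1\}^{-1/2}\log^{-5}D.\tag{14}$$
Let $0\le f\le1$ and $p=\log^2D$. By Proposition 1(c) and Hölder's inequality, $(\pi_\sigma f)^{1/p}$ changes by at most $1/p$ across a cell. Hence
$$\pi_{\sigma_{i-1}}f\le e^2\max(\pi_{\sigma_i}f,\,2^{-p}).\tag{15}$$

Let $Y_i$ be the $i$th output, with intended law $\pi_{\sigma_i}*N(0,h^2\sigma_i^2I/4)$. The next input is $Y_i$ with its noise increased to scale $h\sigma_{i+1}$. By (15), the quantity bounded in Theorem 3 remains negligible when $X$ has the preceding law. Errors add along the grid. Thus each $Y_i$ is negligibly far from its intended law. By the Markov property, functions of distinct outputs that are bounded by one have negligible covariance.

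*(a)* The grid of Section 3.3 satisfies (14). Increase the noise in $Y_i$ to scale $\sigma_i/\sqrt2$, and then add $\pm\sigma_i\xi/\sqrt2$. This gives the two independently perturbed points needed for $S_i$. Since $\mathbb ES^2\le13d^2$, truncation in (1) contributes bias $o(\varepsilon)$ for large $A$. It does not increase variances, and it keeps the sampling errors negligible.

On $[s,2s]$, write $m=m(2s)$. By Proposition 1(b), $B(2s)-B(s)$ is at most the left Riemann sum of $B'$ plus $m/n_s$. It is at least the right sum minus $m/n_s$. These sums differ by at most $m/n_s$. So this interval contributes bias at most $2m/n_s$ and variance at most $12m/n_s$.

Over the $O(\log D)$ intervals, both total $o(\varepsilon^2)$. The omitted integral near zero is at most $\int m(\sigma)d\sigma/\sigma=o(\varepsilon)$. Chebyshev's inequality gives the accuracy, and (13) gives the cost.

*(b)* Take $\varepsilon=1/2$ in $\sigma_0$. Use a grid satisfying (14) with $\lesssim\sqrt{m+1}$ points per halving, and stop where $m(\sigma)=M$. The cost follows from (13).

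If $f$ is bounded by one or is 1-Lipschitz, then $\operatorname{Var}_{\pi_s}f\le2$ for $s\le1$. Proposition 1(c) gives
$$|\pi_\sigma f-\pi f|\le C\int_0^\sigma\sqrt{m(s)}\,\frac{ds}s\le C\sqrt M .$$
The output noise adds at most $\sigma\sqrt d\le\sqrt M$ in $W_1$. By (2), it adds at most $\sigma\|\nabla V_\sigma\|\le\sqrt M$ in total variation. ∎

## D Proofs of Theorem 5 and Proposition 2

### D.1 Stochastic localization

Let $\Lambda(t,\theta)=\log\int e^{\theta\cdot x-t|x|^2/2}\pi(dx)$, and let $\nabla$ act on $\theta$. The tilted law has mean $a=\nabla\Lambda$, cumulants $K_n=\nabla^n\Lambda$, and Poincaré constant $c_P$. It is the law of $X$ given $\theta=tX+W_t$, where $W$ is a Brownian motion. This is the localization process of Eldan (2013), with generator $\mathcal G=\partial_t+a\cdot\nabla+\Delta/2$.

Differentiating $2\partial_t\Lambda=-\Delta\Lambda-|\nabla\Lambda|^2$ gives $\mathcal Ga=0$ and
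$$\mathcal GK_n=-\tfrac12\sum_{\emptyset\ne I\subsetneq[n]}K_{|I|+1}\cdot K_{n-|I|+1},\tag{16}$$
where the factors carry the indices in $I$ and $I^c$ and share one summed index.

Put $E_\zeta=\exp\{\zeta\cdot X-\Lambda(t,\theta+\zeta)+\Lambda(t,\theta)\}$, and let $P_l=\partial_\zeta^lE_\zeta|_{\zeta=0}$ be the Appell polynomials. Their $X$-derivatives of order below $l$ are conditionally centered. Applying the Poincaré inequality $l$ times gives
$$\mathbb E(|T:P_l|^2\mid\theta)\le(l!)^2c_P^{\,l}|T|^2,\tag{17}$$
where the colon denotes contraction over $l$ indices.

We also need the following bound of OpenAI (2026). Viewed as a matrix under any division of its indices into two nonempty groups,
$$|K_n|_{\rm op}\le C_nc_P^{n/2}.\tag{18}$$
Indeed, $K_n$ is a mixed derivative of $\log\mathbb E(E_\zeta E_{\zeta'}\mid\theta)$ at zero. Expanding the logarithm writes it as a sum of tensor products of the matrices $\mathbb E(P_i\otimes P_j\mid\theta)$, $i,j\ge1$. These are bounded by (17).

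Let $M_t=4\{K_2(t,\theta_t)-K_2(0,0)\}$, and stop at the first time $\mathsf T$ when $|M_t|_{\rm op}=2$. Before $\mathsf T$, (F4) gives $c_P\le C\log D$. For even $p$, apply Itô's formula with $\mathcal GK_2=-K_2^2$, (18), and $\operatorname{tr}(M^iHM^jH)\le\operatorname{tr}(M^{i+j}H^2)$ for symmetric $H$ and even $i+j$. This gives
$$\mathcal G\operatorname{tr}M^p\le Cp^2(\log D)^3(d+\operatorname{tr}M^p).$$
Take $p\asymp\log^2D$ and $t_0=\log^{-8}D$. Gronwall's inequality gives $\Pr(\mathsf T\le t_0)\le2d\,2^{-p}$, which is negligible.

Always, $|K_2|_{\rm op}\le\mathbb E(|X-\mathbb EX|^2\mid\theta)$, whose fixed moments are polynomial in $d$ by log-concavity. So (F4) shows that every fixed moment of $c_P$ is moderate, uniformly for $t\le t_0$.

### D.2 Proof of Theorem 5

Set $t=\rho^2$ and $\theta=\rho^2X+\rho Z$. Let $\delta u=Z\cdot u-\operatorname{div}_Zu$ be the Gaussian divergence at fixed $X$. It commutes with $d/d\rho$. For any smooth $T(t,\theta)$, the chain rule gives
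$$\frac{dT}{d\rho}=\delta\nabla T+2\rho(X-a)\cdot\nabla T+2\rho\,\mathcal GT .$$
Let $q=a(t,\theta+\zeta)-a(t,\theta)$. Direct calculation gives
$$\nabla E_\zeta=-qE_\zeta,\qquad\partial_\zeta E_\zeta=(X-a-q)E_\zeta,\qquad\mathcal GE_\zeta=|q|^2E_\zeta .$$
Writing $R=\nabla T-qT$, we obtain $\nabla(TE_\zeta)=RE_\zeta$ and
$$\frac d{d\rho}(TE_\zeta)=\delta(RE_\zeta)+2\rho R\cdot\partial_\zeta E_\zeta+2\rho(\mathcal GT)E_\zeta.\tag{19}$$
The terms $q\cdot R$ have cancelled. They would otherwise introduce further powers of $d$.

Represent a contraction of cumulants by a graph without self-loops, having one free input index and some free output indices. Call it *admissible* if its vertices can be ordered so that each has both

- the input index or an edge from an earlier vertex, and
- an output index or an edge to a later vertex.

An admissible tensor is a composition of the matrices in (18), tensored with identities. Its Frobenius norm is therefore at most $C\sqrt d(1+c_P)^C$, with $C$ depending only on the graph.

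Three operations preserve sums of admissible tensors.

1. Applying $\nabla$ adds an output index to one vertex.
2. Contracting $j\ge1$ output indices with $K_{j+1}$ adds a last vertex with one output.
3. Applying $\mathcal G$ either joins two distinct vertices by an edge, or splits a vertex according to (16). In a split, each part keeps an old index, and the old vertex had both incoming and outgoing indices. So one part has an incoming index and the other has an outgoing one. Place them in that order.

Now $da/d\rho=\delta K_2+2\rho K_2:P_1$. Differentiate (19) in $\zeta$ at zero, where $q=0$ and $\partial_\zeta^jq=K_{j+1}$. By induction, every $\rho$-derivative of $a$ is a finite linear combination of terms $\rho^i\delta^j(T:P_l)$ with $T$ admissible.

We have $\|\delta^ju\|\le C_j\sum_{i\le j}\|\nabla_Z^iu\|$, as in the proof of Lemma 1. The $Z$-derivatives of $T:P_l$ are again sums of admissible tensors contracted with Appell polynomials. By (17) and the moment bounds on $c_P$, every fixed $\rho$-derivative of $a-X$, and its divergence, has norm $\lesssim\sqrt d$. Since
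$$\varphi'(\rho)=\delta(a-X)-\rho|a-X|^2,$$
it follows that $\mathbb E|\varphi^{(k)}(\rho)|\lesssim d$ for $\rho\le D^{-\eta}$. The expression in the theorem is a $k$th finite difference of $\varphi$ with step $\rho_0$, which proves the bound. ∎

### D.3 Proof of Proposition 2

We first compare $\pi$ with a Gaussian, as in Bizeul and Klartag (2025). Suppose temporarily that $\pi$ is centered with covariance $I$, and let $N\ge0$ be sublinear. Before $\mathsf T$, the martingale $a_t$ has diffusion matrix $K_2\succeq I/2$. Hence $\mathbb E_\xi N(a_t+\frac12\sqrt{t_0-t}\,\xi)$ is a submartingale up to $\mathsf T\wedge t_0$. Optional stopping, subadditivity and Jensen's inequality give
$$\tfrac12\sqrt{t_0}\,\Pr(\mathsf T>t_0)\,\mathbb EN(\xi)\le\mathbb EN(X).$$
Under Assumption 1, a linear change of variables and Jensen's inequality then give $\mathbb EN(\xi)\le4\sqrt{\kappa/t_0}\,\mathbb EN(X-\mathbb EX)$.

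Take $\min\psi=0$, and let $N$ be the gauge of $\{\psi\le2d\}-\mathbb EX$. By (F5), $\psi(\mathbb EX)\le d$. Convexity gives $N(x-\mathbb EX)\le1+\psi(x)/d$, so $\mathbb EN(X-\mathbb EX)\le2$.

Put $w_0=\sqrt{t_0/\kappa}/64$. By Markov's inequality, with probability at least $3/4$ we have both $\psi(\mathbb EX+w_0\xi)\le2d$ and $|\xi|^2\le8d$. On that event, $\psi_{y,\tau}(\mathbb EX+w_0\xi)\le\min\psi_{y,\tau}+Cd\log D$. Contract towards the minimizer of $\psi_{y,\tau}$ by the factor $C\log D$, and rescale by $\sqrt\tau$. ∎

## E Proof of Theorem 1

Let $D=d\sqrt\kappa/\varepsilon^2$, which we may assume large by reducing $\varepsilon$ by a constant factor. Fix $\eta>0$ and put $K=D^\eta$.

We first generate one draw, using inexact steps of the proximal sampler of Lee, Shen and Tian (2021). Say that $\hat X$ is *$R$-close* if it can be coupled with $X\sim\pi$ so that $|\hat X-X|\le R$ with probability $1-o(1)$.

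A minimizer $x^*$ of $\psi$ is $Kd$-close. Indeed, $\pi$ is a mixture of uniform laws on convex sets containing $x^*$. So $X-x^*=u^{1/d}Y$, with $u$ uniform on $[0,1]$ and independent of $Y$. Conditioning on $u$ gives
$$\operatorname{Var}(e\cdot X)\ge\frac{\{e\cdot(\mathbb EX-x^*)\}^2}{d(d+2)},$$
and hence $|\mathbb EX-x^*|\le d+1$.

Suppose $\hat X$ is $R$-close, with $K^2\le R\le Kd$. Modifying it on an event of probability $o(1)$, assume $|\hat X-X|\le R$ always. Set $\tau=K^2R$ and $y=\hat X+\sqrt\tau\xi$. The relative entropy of $y$ with respect to $X+\sqrt\tau\xi$ is at most $R^2/(2\tau)$.

By data processing, an exact draw from $e^{-\psi_{y,\tau}}$ has marginal relative entropy at most $R/(2K^2)$ with respect to $\pi$. By (F2), (F4) and the variational formula for entropy, its $W_1$ distance from $\pi$ is $\lesssim R/K^2$.

With probability $1-o(1)$, $y$ satisfies Proposition 2. Apply Theorem 4(b) with $M=R/K^6$. It approximates the exact draw within $C\sqrt{\tau M}=CR/K^2$ in $W_1$, at cost $\lesssim d\sqrt\kappa K^6$. By Markov's inequality, the result is $(R/K)$-close.

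After boundedly many rounds, $R\le K^2$. Perform one more round with $\tau=K^5$ and $M=1/K$. By Pinsker's inequality and Theorem 4(b), the output is within $o(1)$ of $\pi$ in total variation.

Use this output as $X$ in Theorem 5, with $k=\lceil2/\eta\rceil$. The extrapolation error is at most $\varepsilon/2$ with probability $1-o(1)$. For $\tau=\rho^{-2}$ and $y=X+Z/\rho$,
$$\varphi(\rho)=|Z|^2/2+\log\int e^{-\psi_{y,\tau}} .$$
With probability $1-o(1)$, Proposition 2 applies at all $k$ nodes. Theorem 4(a) then estimates each value within $2^{-k-1}\varepsilon$, at cost $\lesssim KD$. The total cost is $\lesssim D^{1+6\eta}$, and $\eta$ was arbitrary. ∎

## F Proof of Theorem 2

We reduce from estimating the bias of a coin, using a product of blocks as in Ge, Lee and Lu (2020). The blocks are designed so that even a projection reveals few tosses.

*The bodies.* Let $N=\lceil d/\varepsilon^2\rceil$, $k=\lceil\log^4N\rceil$ and $n=\lfloor d/k\rfloor$. Let $\gamma$ be the uniform law on the ball of radius $\sqrt k$ in $\mathbb R^k$. A random choice gives unit vectors $a_1,\dots,a_N$ with $|a_i\cdot a_j|\le C\log^{-3/2}N$ for $i\ne j$. Choose $t$ so that each cap $H_i=\{a_i\cdot x>t\}$ has measure $q=1/(10N)$.

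The one- and two-dimensional marginal densities of $\gamma$ are at most $1+o(1)$ times the Gaussian ones. They are asymptotic to them at radius $O(\sqrt{\log N})$. Gaussian tail estimates therefore give $t^2\sim2\log N$ and
$$\gamma(H_i\cap H_j)\le2q^2,\qquad\mathbb E_\gamma(a_i\cdot x-t+1/t)_+\le Cq/t .$$
For a large constant $C_1$, the convex set
$$K_0=\Big\{x:|x|\le\sqrt k,\ \sum_i(a_i\cdot x-t+1/t)_+\le C_1/t\Big\}$$
has measure at least $0.99$. Each of its points lies in at most $C_1$ closed caps.

In each of $n$ copies of $K_0$, remove each cap independently with probability $1/2+b$. Take the product, scale it by $0.9$, and fill the remaining coordinates with $[-1,1]$. Every block retains measure at least $0.89$. Before scaling, its directional variances are thus at most $1/0.89$. They are at least $0.37$, because its marginal densities are at most $0.47$. Assumption 1 holds with $\kappa=4$.

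*Separation of volumes.* Removing cap $i$ lowers the log volume by at most $2q$, and by at least $\gamma(K_0\cap H_i\setminus\bigcup_{j\ne i}H_j)$. These lower bounds sum to at least $0.1-0.02-0.01=0.07$ per block.

For $b=\pm50\varepsilon/n$, the expected log volumes therefore differ by at least $7\varepsilon$. By the Efron-Stein inequality, each variance is at most $nNq^2\le\varepsilon^2/100$. The algorithm thus determines the sign of $b$ with probability at least $0.74$. Let it make $Q$ evaluations, and condition on its random seed.

*(a)* For $\lambda=\infty$, return the origin. Otherwise the answer is a projection $x$. Reveal in addition the tosses for all closed caps containing a block of $x$, of which there are at most $C_1n$.

Any body in the family with the same revealed tosses coincides with the true body near $x$. By convexity it gives the same projection, and hence the same answer. Each transcript therefore corresponds to a subcube fixing at most $C_1nQ$ tosses $s_i\in\{\pm1\}$.

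Its likelihood ratio against fair tosses is $L_b=\prod_i(1+2bs_i)$, which has mean one for every bias. With $b'=2b/(1+4b^2)$, we have $(1+2bs_i)^2=(1+4b^2)(1+2b's_i)$. Thus
$$\mathbb E_0L_b^2\le(1+4b^2)^{C_1nQ}.$$
Distinguishing the signs requires $b^2nQ\ge c$, that is, $Q\ge c'n/\varepsilon^2$.

*(b)* A point outside the uncut product is separated without consulting any toss. For any other point, scan the caps containing its blocks until a removed cap is found, and return that hyperplane. If none is found, return value zero and subgradient zero.

Under fair tosses, a query inspects at most two new tosses in expectation. By the chain rule, the relative entropy of the fair transcript with respect to either biased one is at most $Cb^2Q$. Hence $Q\ge cn^2/\varepsilon^2$. ∎

## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

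Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint.

Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*.

Cao, Y., Lu, J. and Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Archive for Rational Mechanics and Analysis*.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026a). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026b). High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.

Cousins, B. and Vempala, S. (2018). Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM Journal on Computing*.

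Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*.

Ge, R., Lee, H. and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. arXiv:1911.03043.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science*.

Guo, W., Yuan, B., He, Y., Liang, J., Tao, M. and Chen, Y. (2026). Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.

Habring, A., Falk, A., Zach, M. and Pock, T. (2025). Diffusion at absolute zero: Langevin sampling using successive Moreau envelopes. Preprint.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

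Lotz, M., McCoy, M., Nourdin, I., Peccati, G. and Tropp, J. (2020). Concentration of the intrinsic volumes of a convex body. *Geometric Aspects of Functional Analysis*.

OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

Pereyra, M. (2016). Proximal Markov chain Monte Carlo algorithms. *Statistics and Computing*.

Shukla, A., Vats, D. and Chi, E. C. (2025). MCMC importance sampling via Moreau-Yosida envelopes. arXiv:2501.02228.

Xin, Y. and Zhang, Z. (2026). Active-trace complexity bounds for Moreau-Yosida unadjusted Langevin sampling. arXiv:2608.13467.
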